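# Guaranteeing a Priori Voting Power under Delegation: An Iterated Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In a direct vote among $n$ people, simple majority makes each voter critical with probability $\Theta(n^{-1/2})$, and no monotone rule gives everybody more. We determine what replaces this law of Penrose when voters can delegate along a network, in the model of Colley, Delemazure and Gilbert. Any monotone rule may be used, and it may be tailored to the network.

When all delegation partitions are equally likely, the power that can be guaranteed to every voter on every acyclic network with paths of length at most $\ell$ is $\Theta(n^{-1+2^{-\ell-1}})$. The order is thus $n^{-3/4}$ for proxy voting and $n^{-7/8}$ for two steps of delegation. Over all networks it is $1/n$, as for a random dictator in a direct vote. When voters instead delegate with a fixed probability $p\in(0,1)$, the same exponents hold for fixed $\ell$, and the guarantee over all acyclic networks is $\Theta((\log n)^{\log_2(1/p)}/n)$.

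For fixed $\ell$, we also find the worst-case order of the unavoidable inequality between voters, among rules of total power at least 1. For fixed $p$, we determine the guarantee on each individual proxy network within a factor $O(\sqrt{\log n})$.

## 1 Introduction

The theory of a priori voting power rests on a benchmark. Under simple majority, each of $n$ independent voters decides the outcome with probability about $\sqrt{2/(\pi n)}$ (Penrose 1946). Majority also maximises the sum of these probabilities (Dubey and Shapley 1979). Hence $n^{-1/2}$ is the order of the largest power that a constitution can promise to all of its citizens.

Proxy voting (PV) lets a voter hand her vote to a representative, and liquid democracy (LD) lets the representative pass it on. Colley, Delemazure and Gilbert (2023) extended the Penrose-Banzhaf measure to such elections, for any delegation network and any monotone rule. Their simulations show that some networks distribute power very unequally.

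This raises a design question. If a network leaves ordinary voters with little power, can a better voting rule give it back? The rule sees the votes of the popular delegates, so it could try to discount their influence. We determine how far this can go.

**Our contribution.** We study the power of the weakest voter, under the best rule, on the worst network of a given class. We consider two standard cases of the model of Colley et al. The table gives the answers up to constant factors, with $\gamma=\log_2(1/p)$ (Theorems 1 and 3).

| Networks | Global uniformity | Fixed probability $p$ of delegating |
|---|---|---|
| No arcs (classical) | $n^{-1/2}$ | $n^{-1/2}$ |
| Proxy networks | $n^{-3/4}$ | $n^{-3/4}$ |
| Acyclic, paths of length $\le\ell$ | $n^{-1+2^{-\ell-1}}$ | $\min_{t\le \ell}p^{-t}n^{-1+2^{-t-1}}$ |
| All acyclic networks | $1/n$ | $(\log n)^\gamma/n$ |
| All networks | $1/n$ | between $1/n$ and $(\log n)^\gamma/n$ |

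Only the last entry has a gap. Direct democracy improves on a random dictator by a factor of order $\sqrt n$. For bounded chains, each further step of delegation replaces this factor by its square root.

We then turn to inequality. For fixed $\ell$, some networks give $O(n^{2^{-\ell}})$ voters a constant share of all power under every rule of total power at least 1, and the resulting bound on inequality is tight (Theorem 2). Finally, for proxy networks and fixed $p$, we give a network-by-network formula, accurate within a factor $O(\sqrt{\log n})$ (Theorem 4).

### Related Work

**Voting power.** The classical measure is due to Penrose (1946) and Banzhaf (1965). Felsenthal and Machover (1998) survey it and the square-root law. For independent votes, total power is the total influence of a monotone Boolean function, and we use standard tools from that area (O'Donnell 2014).

**Voting power with correlated votes.** A hidden common bias can reduce the probability of a decisive vote to order $1/n$ (Good and Mayer 1975; Chamberlain and Rothschild 1981). If the bias is uniformly distributed, these probabilities are the Shapley-Shubik indices, so they sum to 1 under every rule (Straffin 1977). This is the closest antecedent of our negative results. Under delegation, however, every source of correlation is a voter whose vote the rule observes, which is what makes the intermediate exponents attainable. Gelman, Katz and Tuerlinckx (2002) and Kaniovski (2008) study other correlated models under given rules.

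**Proxy voting and liquid democracy.** Kling et al. (2015) document super-voters in practice. Gölz et al. (2018) limit their weight by choosing among several offered delegations, whereas we leave the delegations alone and choose the voting rule. Zhang and Grossi (2021) define a power index for a given delegation graph, and Grossi et al. (2026) measure power by expected voting weight. Colley et al. (2023) prove that their measure is #P-hard to compute and give pseudo-polynomial algorithms for complete and complete bipartite networks. We know of no earlier bounds on what the best rule can achieve for their measure.

## 2 Model

Let $V$ be a set of $n\ge2$ voters and $G=(V,E)$ a digraph without loops. Write $\mathrm{NB}(i)$ for the out-neighbourhood of $i$.

**Definition 1.** A *delegation partition* $D$ gives each voter $i$ an action in $\mathrm{NB}(i)\cup\{-1,1\}$. It induces a vector of votes $T_D\in\{-1,0,1\}^V$. Each voter receives the direct vote at the end of her chain of delegations, or $0$ if the chain enters a cycle.

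**Definition 2.** A *voting rule* is a nondecreasing map $W:\{-1,0,1\}^V\to\{-1,1\}$ with $W(\mathbf 1)=1$ and $W(-\mathbf 1)=-1$.

The *depth* of $G$ is the largest number of arcs on a directed path, and is infinite if $G$ has a cycle. Networks of depth at most 1 are *proxy networks*. Nobody abstains on an acyclic network. There it suffices to define a rule on $\{-1,1\}^V$, and to extend it by reading $0$ as $-1$.

### 2.1 Modelling a priori voting power

Voters act independently. With probability $p_i$, voter $i$ delegates to a uniformly chosen out-neighbour. Otherwise she votes $1$ or $-1$ with equal probability. We consider two choices of $p_i$.

**Global uniformity.** All delegation partitions are equally likely, so $p_i=|\mathrm{NB}(i)|/(|\mathrm{NB}(i)|+2)$.

**Fixed probability.** For some $p\in(0,1)$, we have $p_i=p$ if $\mathrm{NB}(i)\ne\emptyset$, and $p_i=0$ otherwise.

To treat both at once, **we put $p=1$ in all formulas under global uniformity**. Thus $p_i\le p$ always. Unless stated otherwise, results hold under both assumptions, and the positive constants $c,C$ and those in asymptotic notation depend only on $p$.

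**Definition 3** (Colley et al. 2023). Let $D_i^\pm$ be obtained from $D$ by making $i$ vote $\pm1$. Voter $i$ is *critical* if $W(T_{D_i^+})\ne W(T_{D_i^-})$. Her *power* $\mathcal M_i(W,G)$, the LD Penrose-Banzhaf measure, is the probability of this event. The *total power* is $\sum_i\mathcal M_i$.

Write $x=T_D$ for the random vector of votes, and $x^{i\to a}$ for $x$ with only coordinate $i$ reset to $a$. Let $Q_{ij}$ be the probability that $i$ delegates to $j$. Put $\mu=Qx$ and $\eta=x-Qx$. We use two facts throughout.

**(F1)** *If $W(x^{i\to1})\neq W(x^{i\to-1})$, then $i$ is critical.* Indeed, $T_{D_i^-}\le x^{i\to-1}\le x^{i\to1}\le T_{D_i^+}$.

**(F2)** *If $G$ is acyclic, the $\eta_i$ are orthogonal and $\mathbb E\eta_i^2\le1$.* Given the actions of the others, $\mu_i$ is fixed and is the mean of $x_i$. Of two distinct voters, one, say $k$, has no path to the other, $i$. Then $\eta_k$ does not depend on the action of $i$, so $\mathbb E\eta_i\eta_k=0$.

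### 2.2 Guaranteed power

**Definition 4.** The *guaranteed power* of a network is
$$g(G)=\max_W\min_{i\in V}\mathcal M_i(W,G).$$
Let $g(n,\ell)$ be its minimum over networks with $n$ voters and depth at most $\ell$.

**Example 1.** Let $n-1$ voters each have one arc, to a common centre, and fix $p<1$. Given that the centre votes $1$, the others support the proposal independently with probability $(1+p)/2$. Under simple majority their power is therefore exponentially small. Now accept the proposal when at least a fraction $(1+p)/2$ of them support it. Each has power $\Theta(n^{-1/2})$, and the power of the centre tends to $1/2$. So a change of rule restores Penrose's guarantee on the star.

Our main result shows that such a repair is only partly possible in general. Define
$$s_t=p^t\,n^{1-2^{-t-1}}.$$

**Theorem 1.** *For all $n\ge2$ and all integers $\ell\ge0$,*
$$\frac{c}{\max_{0\le t\le\ell}s_t}\le g(n,\ell)\le\frac{C}{\max_{0\le t\le\ell}s_t}.$$

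Section 3 gives the upper bound and Section 4 the lower bound. Proofs not given in the text are in the appendix.

## 3 Limits of voting rules

We first give the intuition. Suppose that $N$ voters can each delegate to any of $m$ proxies. One proxy moves their expected tally by about $N/m$. If this is below the random fluctuation $\sqrt N$, the rule cannot separate her effect from noise, and the proxies inherit the total power of their followers. But $m$ independent voters have total power at most $\sqrt m$. We take $m$ near $\sqrt N$ and repeat the construction above the proxies.

**Definition 5.** A *tower* has layers $V_0,\dots,V_d$. Voters in $V_0$ have no out-neighbours, and $\mathrm{NB}(i)=V_{j-1}$ for $i\in V_j$, $j\ge1$.

Let $\pi_j$ be the probability of delegating in layer $j$, and let $X_j$ be the number of votes $1$ in that layer. Given the layers before it, the votes in $V_j$ are independent, and each is $1$ with probability $\theta_j$, where
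$$\theta_0=\tfrac12,\qquad \theta_j=\frac{1-\pi_j}{2}+\pi_j\frac{X_{j-1}}{|V_{j-1}|}.$$
For a given rule, put $I_j=\sum_{i\in V_j}\mathcal M_i$.

**Lemma 1.** *Let $m=|V_j|$ and $N=|V_{j+1}|$. Let $\beta,\delta\in(0,\frac12]$ satisfy $4N\le\delta\beta^2m^2$. Then every voting rule satisfies*
$$(1-2\delta)\,\pi_{j+1}I_{j+1}\le I_j+N\Big(2e^{-2\delta^2\beta^2m}+\mathbb P\big(\theta_j\notin[\beta,1-\beta]\big)\Big).$$

The layer sizes can be chosen so that these losses stay bounded however many layers there are.

**Proposition 1.** *There are integers $K,a_0\ge2$, depending only on $p$, with the following property. For an integer $a\ge a_0$, build a tower by filling layers of capacity*
$$m_j=a^{2^j}K^{j+2}\qquad(j=0,1,\dots)$$
*in order, until all $n$ voters are placed. Then every voting rule satisfies*
$$I_0\le K\sqrt a\qquad\text{and}\qquad I_j\le4p^{-j}(I_0+2/a)\quad\text{for all }j.$$

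*Proof of the upper bound in Theorem 1.* Given $t\le\ell$, take $a=\max(a_0,\lceil n^{2^{-t}}\rceil)$. Then $m_t\ge n$, so the tower has depth at most $t$. The capacities at least double, so the largest layer holds at least $n/3$ voters. By Proposition 1, their average power under any rule is at most $Cp^{-t}n^{2^{-t-1}}/n=C/s_t$. ∎

The same set of voters is weak on average under every rule. Drawing the rule by lottery therefore does not help.

## 4 Liquid democracy with acyclic digraph

We now construct rules that match this bound. The first step reduces the task to finding a suitable real-valued score.

**Definition 6.** A *score* is a nondecreasing real function $F$ of a vector of votes in $\{-1,1\}$. It is *steep at $y$* if reversing any one coordinate of $y$ changes $F$ by at least 2.

An acyclic network has a voter $o$ without in-neighbours. Deleting her does not affect the other votes, so she can serve as a tie-breaker.

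**Lemma 2.** *Let $G$ be acyclic, let $o$ have no in-neighbours, and let $\sigma,A\ge1$. Let $F$ be a score on $V\setminus\{o\}$ such that:*

- *with probability at least $0.9$, $F$ is steep at $x_{-o}$ and $|F(x_{-o})|\le\sigma$;*
- *changing one voter's action never changes $F(x_{-o})$ by more than $A$.*

*Then for some $q$, the rule that accepts iff $F(x_{-o})+x_o>q$ satisfies*
$$\min_i\mathcal M_i\ge c/\sigma\qquad\text{and}\qquad\max_i\mathcal M_i\le CA\min_i\mathcal M_i.$$

The second hypothesis always holds for some $A$, so it matters only for the second conclusion.

The plain vote count is steep everywhere, but popular delegates can make it fluctuate on the scale $n$. Subtracting their expected effect reduces the fluctuation but destroys monotonicity. We restore monotonicity by truncating the difference and returning a capped weight to each delegate. We then treat the returned weights in the same way.

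Let $\tau$ be the least $t\ge0$ such that $t=\ell$ or $s_{t+1}<2s_t$. Put
$$B_t=C_0\,2^{\tau-t}s_t,\qquad C_0=4000/p,\qquad [z]_B=\max(-B,\min(z,B)).$$
Start from $w^0=\mathbf 1$ and $F_0(y)=\sum_iy_i$. For $t=0,\dots,\tau$ define
$$u^t=Q^{\mathsf T}w^t,\qquad w_i^{t+1}=\min(u^t_i,2B_t),$$
$$F_{t+1}(y)=\big[F_t(y)-\langle u^t,y\rangle\big]_{B_t}+\langle w^{t+1},y\rangle. \tag{1}$$

**Lemma 3.** *On a network with at most $n$ voters and depth at most $\ell$, the function $F=F_{\tau+1}$ is a score with $|F|\le(C_0+4/p)s_\tau$. It is steep at $x$ with probability at least $0.9$. If $\tau=\ell\ge1$, changing one voter's action changes $F(x)$ by at most $6B_{\ell-1}$.*

*Proof of the lower bound in Theorem 1.* Apply Lemma 3 to $G-o$, and then Lemma 2. This gives $g(G)\ge c/s_\tau$, and $\tau\le\ell$. ∎

The same two constructions determine how much inequality is unavoidable. We consider rules of total power at least 1. These include dictatorships. They also include every rule that accepts with probability $1/2$, since the Efron-Stein inequality gives $\operatorname{Var}W(x)\le\sum_i\mathcal M_i$.

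**Theorem 2.** *Fix $\ell\ge1$ and let $n$ be sufficiently large. Constants may here depend on $\ell$ and $p$.*

1. *There is a network of depth at most $\ell$ with a set of $O(n^{2^{-\ell}})$ voters who hold an $\Omega(1)$ share of the total power under every rule of total power at least 1. Every such rule has $\max_i\mathcal M_i\ge c\,n^{1-2^{-\ell}}\min_i\mathcal M_i$.*
2. *On every network of depth at most $\ell$, some rule has both $\min_i\mathcal M_i\ge c\,n^{-1+2^{-\ell-1}}$ and $\max_i\mathcal M_i\le C\,n^{1-2^{-\ell}}\min_i\mathcal M_i$.*

*Proof.* For the first part, take the tower of Proposition 1 with $a=\lceil n^{2^{-\ell}}\rceil$. The total power $\Sigma$ is at most $C(I_0+2/a)$. For large $n$ we have $2C/a\le1/2\le\Sigma/2$, so $I_0\ge\Sigma/(2C)$. The claims follow from $|V_0|\le K^2a$ and $\min_i\mathcal M_i\le\Sigma/n$.

For the second part, $\tau=\ell$ when $n$ is large. Apply Lemmas 3 and 2 with $A=6B_{\ell-1}=O(n^{1-2^{-\ell}})$. ∎

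## 5 Liquid democracy with arbitrary digraph

We now remove the bound on the depth.

**Theorem 3.** *Every network, with or without cycles, has $g(G)\ge c/n$. Moreover:*

1. *Under global uniformity, the minimum of $g(G)$ over all networks with $n$ voters is $\Theta(1/n)$.*
2. *Under fixed probability $p$, the minimum of $g(G)$ over all acyclic networks with $n$ voters is $\Theta((\log n)^\gamma/n)$, where $\gamma=\log_2(1/p)$.*

*Proof.* Call a voter *free* if she votes directly and nobody delegates to her. Let $f_i$ be the probability that $i$ is free, and let $Y$ be the number of free voters. We first show that $\mathbb P(Y>0)\ge c$.

All entries of $Q$ are at most $r$, where $r=1/3$ under global uniformity and $r=p$ otherwise. Also $1-p_i\ge c/n$. At least $n/2$ voters $i$ have $\sum_kQ_{ki}\le2$. Since $1-z\ge(1-r)^{z/r}$ on $[0,r]$, each of them has
$$f_i=(1-p_i)\prod_{k\neq i}(1-Q_{ki})\ge(1-r)^{2/r}c/n.$$
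So $\mathbb EY$ is bounded below by a positive constant. Two voters $i\ne j$ are both free with probability
$$(1-p_i)(1-p_j)\prod_{k\ne i,j}(1-Q_{ki}-Q_{kj})\le f_if_j/(1-r)^2.$$
Hence $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2/(1-r)^2$, and $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge c$.

When $Y>0$, let $o$ be the first free voter in a fixed order. For some integer $q$ with $|q|<n$, the event $\{Y>0,\ \sum_{i\ne o}x_i=q\}$ has probability at least $c/(2n)$. Use the rule that accepts iff $\sum_ix_i>q$. Condition on this event, on the identity of $o$ and on all other actions. Then $o$ is critical and $x_o$ is a fair sign. By (F1), any other voter $i$ is critical if $x_i\ge0$ and $x_o=1$, or if $x_i=x_o=-1$. So every voter has power at least $c/(4n)$.

Statement 1 now follows from the upper bound in Theorem 1 with $\ell$ large. For statement 2, put $y=2^{-t-1}\ln n$, so that
$$s_t=n\,(2/\ln n)^\gamma\,y^\gamma e^{-y}.$$
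The function $y^\gamma e^{-y}$ is bounded, and some $t\ge0$ gives $y\in[1/3,2/3]$. Thus $\max_ts_t=\Theta(n/(\log n)^\gamma)$, and Theorem 1 applies with $\ell$ large. ∎

## 6 Proxy voting

For proxy networks we can go beyond the worst case. For each voter $h$ define
$$\kappa_h=\max\Big\{\sum_ju_j:\ 0\le u_j\le Q_{jh},\ \sum_ju_j^2\le1\Big\},\qquad \sigma(G)=\Big(n+\sum_h\kappa_h^2\Big)^{1/2}.$$
This is a weighted form of the $\ell_1$-$\ell_2$ interpolation functional that Montgomery-Smith (1990) used for sums of random signs. Without the quadratic constraint, $\kappa_h$ would be the expected number of delegations to $h$. Informally, the constraint keeps only the part of her influence that a rule cannot detect and discount.

**Theorem 4.** *Under fixed probability $p$, every proxy network satisfies*
$$\frac{c}{\sigma(G)\sqrt{\ln n}}\le g(G)\le\frac{C\sqrt{\ln n}}{\sigma(G)}.$$

**Example 2.** If $h$ has $k$ in-neighbours, each of out-degree $d$, then $\kappa_h=\min(pk/d,\sqrt k)$. So a large exclusive following counts only by its square root, while a widely shared one counts by its full expected size. The star has $\sigma(G)=\Theta(\sqrt n)$, in agreement with Example 1. The complete bipartite network with $m\le n/2$ proxies has $\sigma(G)=\Theta(\min(\sqrt{nm},\,n/\sqrt m))$. This peaks at order $n^{3/4}$ when $m$ is of order $\sqrt n$.

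## 7 Conclusion

We have determined, up to constants, the power that can be guaranteed on all networks of a given depth. The loss relative to Penrose's law cannot be avoided by any monotone rule, and it grows with the permitted length of delegation chains. In this worst-case sense, proxy voting is separated by polynomial factors from both direct and liquid democracy.

Three questions remain open. With cycles and fixed $p$, our bounds differ by the factor $(\log n)^\gamma$. The rules built from (1) depend on the network and need not be weighted voting games, and we do not know the best guarantee for that smaller class. Finally, it would be useful to extend Theorem 4 to greater depths.

## A Omitted proofs

We use three standard results (Boucheron et al. 2013; O'Donnell 2014).

- *Hoeffding.* If $Z$ is a sum of independent terms with ranges of lengths $r_j$, then $\mathbb P(Z-\mathbb EZ>s)\le\exp(-2s^2/\sum r_j^2)$.
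- *Chernoff.* If $X$ is binomial, then $\mathbb P(X<(1-\varepsilon)\mathbb EX)\le\exp(-\varepsilon^2\mathbb EX/2)$.
- *Margulis-Russo.* If the signs $y_i$ are independent with $\mathbb P(y_i=1)=z_i$, then $\partial\,\mathbb Ef(y)/\partial z_i=\mathbb E[f(y^{i\to1})-f(y^{i\to-1})]$.

### A.1 Proof of Lemma 1

Condition on the actions in the layers before $j$, and write $\theta=\theta_j$. Let $J$ and $J'$ be the conditional expected numbers of critical voters in $V_j$ and $V_{j+1}$. Since $J'\le N$, it suffices to prove
$$(1-2\delta)\pi_{j+1}J'\le J+2Ne^{-2\delta^2\beta^2m}\qquad\text{when }\theta\in[\beta,1-\beta]. \tag{2}$$

Let $\Phi_k(z)$ be the probability of acceptance in the following experiment. A uniformly random $k$-subset of $V_j$ votes $1$, and the rest of $V_j$ votes $-1$. The voters of $V_{j+1}$ vote directly and independently, each choosing $1$ with probability $z$. Later layers act as usual.

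By monotonicity of the rule, $\Phi_k(z)$ is nondecreasing in $k$ and in $z$. By Margulis-Russo, $0\le\Phi_k'\le N$, and $\Phi_k'$ is a nonnegative combination of the functions $\varphi_r(z)=z^r(1-z)^{N-1-r}$. Put
$$h=\pi_{j+1}/m,\qquad z_k=(1-\pi_{j+1})/2+kh,\qquad\Delta_k=\Phi_{k+1}(z_{k+1})-\Phi_k(z_k)\ge0.$$
Let $X$ be binomial with parameters $m$ and $\theta$. A voter's action affects no other vote in her own layer or in earlier layers. So Margulis-Russo gives $J'=\mathbb E\,\Phi_X'(z_X)$ and
$$J=\frac{d}{d\theta}\mathbb E\,\Phi_X(z_X)=\frac{\mathbb E[(m-X)\Delta_X]}{1-\theta}=\frac{\mathbb E[X\Delta_{X-1}]}{\theta}, \tag{3}$$
with $\Delta_{-1}=\Delta_m=0$.

Call $k$ *typical* if $|k/m-\theta|\le\delta\beta$. For typical $k$, both $k/\theta$ and $(m-k)/(1-\theta)$ are at least $(1-\delta)m$. In particular $1\le k\le m-1$. Also $z=z_k$ lies between $k/m$ and $1/2$, and hence in $[\beta/2,1-\beta/2]$.

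For $0\le s\le h$ we have $(2s/\beta)^2\le\delta/N$. Therefore
$$\frac{\varphi_r(z+s)\varphi_r(z-s)}{\varphi_r(z)^2}=\Big(1-\frac{s^2}{z^2}\Big)^r\Big(1-\frac{s^2}{(1-z)^2}\Big)^{N-1-r}\ge1-\delta.$$
The inequality of arithmetic and geometric means gives $\varphi_r(z+s)+\varphi_r(z-s)\ge2(1-\delta)\varphi_r(z)$. The same inequality follows for $\Phi_k'$. Using monotonicity in $k$, and then integrating over $s$, we obtain
$$\Delta_{k-1}+\Delta_k\ge\Phi_k(z_k+h)-\Phi_k(z_k-h)\ge2h(1-\delta)\Phi_k'(z_k).$$
Averaging the last two expressions in (3) now yields
$$J\ge(1-\delta)^2\,\pi_{j+1}\,\mathbb E\big[\Phi_X'(z_X)\,\mathbf 1\{X\text{ typical}\}\big].$$
By Hoeffding, atypical values contribute at most $2Ne^{-2\delta^2\beta^2m}$ to $J'$. This proves (2). ∎

### A.2 Proof of Proposition 1

The votes in $V_0$ are independent fair signs, and $\mathcal M_i=\mathbb E[W(x)x_i]$ for $i\in V_0$. Hence $I_0\le\mathbb E|\sum_{i\in V_0}x_i|\le\sqrt{m_0}=K\sqrt a$.

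Let $\beta_0=1/6$ under global uniformity, and $\beta_0=(1-p)/2$ otherwise. Put
$$\beta_j=2^{-10j}\beta_0,\qquad\delta_j=2^{-j-3},\qquad K=\lceil2^{22}/\beta_0^2\rceil.$$
Take $a_0\ge K^{20}$, large enough for the estimates below. Then $a^{2^j}\le m_j\le a^{1.1\cdot2^j}$. Since $m_{j+1}/m_j^2=K^{-j-1}$, we also have
$$4m_{j+1}\le\delta_j\beta_j^2m_j^2,\qquad\delta_j^2\beta_j^2m_j\ge a^{2^j}. \tag{4}$$

Fix $j<d$, so that layers $0,\dots,j$ are full. We claim that
$$\mathbb P\big(\theta_j\notin[\beta_j,1-\beta_j]\big)\le2j\exp(-2^ja^{0.1}/4). \tag{5}$$
Under fixed probability the left side is zero.

Under global uniformity, $\theta_{v+1}=(X_v+1)/(m_v+2)$. Let $r\le j$ be the least index with $m_r\ge2^{10j}$. Put $\theta_*=1/2$ if $r=0$, and $\theta_*=1/(m_{r-1}+2)$ otherwise. In both cases,
$$\theta_r\ge\theta_*\ge\max(2\beta_j,\ m_r^{-0.6}).$$
For $v\ge r$ let $t_v=\theta_*\prod_{r\le i<v}(1-m_i^{-0.1})$, which is at least $\theta_*/2$ for large $a_0$.

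Suppose that $r\le v<j$ and $\theta_v\ge t_v$. Then $X_v$ has conditional mean at least $m_vt_v\ge m_v^{0.4}/2$. By Chernoff, $X_v/m_v\ge t_{v+1}$ except with probability $\exp(-m_v^{0.2}/4)$. When this holds, $\theta_{v+1}\ge\min(1/2,X_v/m_v)\ge t_{v+1}$. Finally, $m_v^{0.2}\ge m_r^{0.2}\ge2^ja^{0.1}$. A union bound over $v$, together with the symmetry between $1$ and $-1$, proves (5).

By (4) and (5), the error term in Lemma 1 is at most
$$a^{2.2\cdot2^j}\Big(2\exp(-2a^{2^j})+2j\exp(-2^ja^{0.1}/4)\Big).$$
For large $a_0$ this is at most $a^{-2^j}$, for every $j$. Thus
$$(1-2^{-j-2})\,\pi_{j+1}I_{j+1}\le I_j+a^{-2^j}.$$
We have $\prod_{j\ge0}(1-2^{-j-2})\ge1/2$ and $\sum_ja^{-2^j}\le2/a$. Iterating gives $\pi_1\cdots\pi_jI_j\le2(I_0+2/a)$. The product $\pi_1\cdots\pi_j$ equals $p^j$ under fixed probability. Under global uniformity it is at least $1-\sum_v2/m_v\ge1/2$. ∎

### A.3 Proof of Lemma 2

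Write $F$ for $F(x_{-o})$, and let $\mathcal E$ be the event in the first hypothesis. Put $Z=\mathbf 1_{\mathcal E}(1-|\mu_o|)/2$ and $\zeta=\mathbb EZ$. We first show that $\zeta\ge c$. Under fixed probability this follows from $|\mu_o|\le p$.

Under global uniformity, we claim that $\mathbb Ex_ix_k\le1/3$ for all $i\ne k$. Order the voters so that out-neighbours come first, and use induction on the later voter $i$. If she has out-degree $d$, then
$$\mathbb Ex_ix_k=\frac1{d+2}\sum_{l\in\mathrm{NB}(i)}\mathbb Ex_lx_k\le\frac{d/3+2/3}{d+2}=\frac13,$$
because at most one term has $l=k$. With $d$ now the out-degree of $o$, it follows that
$$\mathbb E\mu_o^2\le\frac{d+d(d-1)/3}{(d+2)^2}\le\frac13.$$
So $\zeta\ge(0.9-3^{-1/2})/2>0$.

Suppose that $\mathcal E$ holds and $q-1<F\le q+1$. Then $o$ is critical. Every other voter $i$ with $x_i=x_o$ is critical too: by steepness, reversing $x_i$ alone reverses the outcome, and (F1) applies. Given all actions other than that of $o$, we have $x_o=x_i$ with probability at least $(1-|\mu_o|)/2$. Hence
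$$\min_i\mathcal M_i\ge\rho(q):=\mathbb E\big[Z\,\mathbf 1\{q-1<F\le q+1\}\big].$$
By the second hypothesis, nobody is critical unless $|F-q|\le A+1$. So
$$\max_i\mathcal M_i\le\bar\rho(q):=\mathbb P(|F-q|\le A+1).$$
Over $q\in[-\sigma-1,\sigma+1]$, the integral of $\rho$ is $2\zeta$ and that of $\bar\rho$ is at most $2(A+1)$. Some $q$ therefore satisfies
$$\rho(q)\ge\frac\zeta2\Big(\frac1{\sigma+1}+\frac{\bar\rho(q)}{A+1}\Big),$$
which gives both conclusions. The resulting map is nondecreasing and nonconstant, so it is a voting rule. ∎

### A.4 Proof of Lemma 3

*Monotonicity.* Raise $y_i$ from $-1$ to $1$, and assume inductively that $F_t$ does not decrease. If $u_i^t\le2B_t$, the truncated term in (1) falls by at most $2u_i^t$, and the linear term rises by $2u_i^t$. Otherwise the truncated term falls by at most $2B_t$, and the linear term rises by $4B_t$.

*Range.* By induction, $0\le w^t\le(Q^{\mathsf T})^t\mathbf 1$, so $\|w^t\|_1\le np^t$. If $\tau=\ell$, then $w^{\tau+1}=0$ because $Q^{\ell+1}=0$. Otherwise $p\,n^{2^{-\tau-2}}=s_{\tau+1}/s_\tau<2$, and
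$$\|w^{\tau+1}\|_1\le np^{\tau+1}=p\,s_\tau\,n^{2^{-\tau-1}}<4s_\tau/p.$$
In both cases $|F|\le B_\tau+\|w^{\tau+1}\|_1\le(C_0+4/p)s_\tau$.

*Steepness.* Put $R_t(y)=\sum_{r=0}^t\langle w^r,y-Qy\rangle$. Suppose that
$$|R_t(y)|\le B_t-2\qquad\text{for }t=0,\dots,\tau. \tag{6}$$
By induction, the argument of the truncation in (1) at $y$ is $R_t(y)$, and the truncation leaves it unchanged.

We show inductively that each $F_t$ is steep at $y$. This is clear for $F_0$. All $F_t$ and $R_t$ are odd, so it suffices to consider raising a coordinate $y_i=-1$. If $u^t_i>2B_t$, then $F_{t+1}$ rises by at least $2B_t\ge2$. Otherwise the new truncated term is at least
$$[R_t(y)+2-2u_i^t]_{B_t}\ge R_t(y)+2-2u_i^t,$$
by (6). Adding the linear term, $F_{t+1}$ again rises by at least 2.

*Probability of (6).* The definitions of $s_t$ and $B_t$ make sense for $t=-1$. They give $w^t_i\le2B_{t-1}$ and $np^ts_{t-1}=s_t^2/p$ for $0\le t\le\tau$. Hence
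$$\|w^t\|_2^2\le np^t\cdot2B_{t-1}=4(C_0/p)\,2^{\tau-t}s_t^2.$$
By the choice of $\tau$, we have $s_r\le2^{r-t}s_t$ for $0\le r\le t\le\tau$. By (F2) and the triangle inequality,
$$\big(\mathbb ER_t(x)^2\big)^{1/2}\le\sum_{r=0}^t\|w^r\|_2\le7\sqrt{C_0/p}\;2^{(\tau-t)/2}s_t.$$
Chebyshev's inequality gives $\mathbb P(|R_t(x)|>B_t/2)\le196\cdot2^{t-\tau}/(pC_0)$. These probabilities sum to less than $0.1$. Since $B_t\ge4$, condition (6) holds at $x$ with probability at least $0.9$.

*Effect of one action.* If $\tau=\ell\ge1$, then $u^\ell=0$ and $F=[F_\ell]_{B_\ell}$. A voter with $w_i^\ell>0$ ends a path of $\ell$ arcs, so she has no out-neighbour and her vote depends only on her own action. One action therefore changes $\langle w^\ell,x\rangle$ by at most $4B_{\ell-1}$. It changes the truncated term of $F_\ell$ by at most $2B_{\ell-1}$. ∎

### A.5 Proof of Theorem 4

Let $V_v$ be the set of voters without out-neighbours, and let $V_d=V\setminus V_v$. All arcs go from $V_d$ to $V_v$. Put $b=(1-p)/2$. Given the votes $\xi$ of $V_v$, the votes in $V_d$ are independent. Voter $j$ has vote $1$ with probability $z_j(\xi)=(1+(Q\xi)_j)/2\in[b,1-b]$.

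**Upper bound.** Let $W$ attain $g=g(G)$. Since $\sigma(G)\le2n$, we may assume that $n\ge3$ and $g\ge2n^{-2}$.

Conditioning on the other actions gives
$$\mathbb E[W(x)\eta_i]=\mathbb E\big[(1-\mu_i^2)\mathbf 1\{i\text{ critical}\}\big]\ge(1-p^2)\mathcal M_i.$$
By (F2) and Bessel's inequality,
$$\sum_i\mathcal M_i^2\le(1-p^2)^{-2}. \tag{7}$$

Next, let $\mathbb P_z$ be the product law on $\{-1,1\}^{V_d}$ with probabilities $z$. If $z,z'\in[b,1-b]^{V_d}$ and $\|z-z'\|_2^2\le1/\ln n$, then every event $\mathcal A$ satisfies
$$\mathbb P_{z'}(\mathcal A)\ge e^{-4/b}\big(\mathbb P_z(\mathcal A)-n^{-2}\big). \tag{8}$$
Indeed, under $\mathbb P_z$ the variable $\ln(d\mathbb P_z/d\mathbb P_{z'})$ is a sum of independent terms. The $j$-th term has range at most $2|z_j-z_j'|/b$ and mean at most $2(z_j-z_j')^2/b$. By Hoeffding, the sum exceeds $4/b$ with probability at most $n^{-2}$, which gives (8).

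Let $\Phi_\xi(z)$ be the probability of acceptance when $V_v$ votes $\xi$ and the votes of $V_d$ have law $\mathbb P_z$. For $j\in V_d$, the derivative $\partial_j\Phi_\xi(z)$ is the $\mathbb P_z$-probability that coordinate $j$ decides the outcome. Moreover, $\mathcal M_j=\mathbb E\,\partial_j\Phi_\xi(z(\xi))$.

Fix $h\in V_v$, let $u$ attain $\kappa_h$, and put $v=u/\sqrt{\ln n}$. Reversing $\xi_h$ changes each $z_j(\xi)$ by $-\xi_hQ_{jh}$, and $0\le v_j\le Q_{jh}$. Monotonicity and (8) give
$$\begin{aligned}
\mathcal M_h&\ge\mathbb E\,\big|\Phi_\xi(z(\xi)-\xi_hv)-\Phi_\xi(z(\xi))\big|\\
&=\mathbb E\int_0^1\sum_jv_j\,\partial_j\Phi_\xi(z(\xi)-s\xi_hv)\,ds\\
&\ge e^{-4/b}\sum_jv_j(\mathcal M_j-n^{-2})\ \ge\ \frac{c\,g\,\kappa_h}{\sqrt{\ln n}}.
\end{aligned}$$
Since also $\mathcal M_i\ge g$ for every $i$, inequality (7) yields $g^2\sigma(G)^2\le C\ln n$.

**Lower bound.** Deleting a voter without in-neighbours increases no $\kappa_h$. By Lemma 2, it therefore suffices to work on the network with such a voter deleted, for which we keep the same notation. We construct a score that, with probability at least $0.9$, is steep and has absolute value at most $C\sigma(G)\sqrt{\ln n}$.

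First, each $h\in V_v$ has a set $S_h\subseteq V_d$ with
$$\sqrt{|S_h|}\le\kappa_h,\qquad\sum_{j\notin S_h}Q_{jh}\le\kappa_h. \tag{9}$$
If $\sum_jQ_{jh}^2\le1$, take $S_h=\emptyset$. Otherwise choose $t>0$ so that $u_j=\min(Q_{jh},t)$ satisfies $\sum_ju_j^2=1$, and let $S_h=\{j:Q_{jh}>t\}$. Then $|S_h|t^2\le1\le t\sum_ju_j\le t\kappa_h$, and (9) follows.

For $H\subseteq V_v$ write $S(H)=\bigcup_{h\in H}S_h$ and $\kappa(H)=\sum_{h\in H}\kappa_h$. Let $\eta(y)=y-Qy$. Let $\mathcal T_a$ be the set of sign vectors $y$ such that, for all $H'\subseteq H\subseteq V_v$,
$$\Big|\sum_{j\in S(H)\setminus S(H')}\eta_j(y)\Big|\le a\sqrt{|H|\cdot|S(H)\setminus S(H')|\cdot\ln n}.$$
There are at most $(2n)^k$ such pairs with $|H|=k$. Hoeffding's inequality, applied given $\xi$, shows that
$$\mathbb P(x\notin\mathcal T_4)\le\sum_{k\ge1}2(2n)^kn^{-8k}<0.05.$$
Reversing one coordinate in $V_d$ sends $\mathcal T_4$ into $\mathcal T_7$.

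Given $H$, put $H_r=\{h\in H:|S_h|\ge2^r\}$ for $r\ge0$. The sets $S(H_r)\setminus S(H_{r+1})$ partition $S(H)$ and have sizes at most $2^{r+1}|H_r|$. So, by (9), every $y\in\mathcal T_7$ satisfies
$$\Big|\sum_{j\in S(H)}\eta_j(y)\Big|\le7\sqrt{\ln n}\sum_r2^{(r+1)/2}|H_r|\le35\sqrt{\ln n}\;\kappa(H). \tag{10}$$

Define
$$L(y)=\sum_{j\in V_d}\eta_j(y)+(35\sqrt{\ln n}+1)\sum_{h\in V_v}\kappa_hy_h.$$
We claim that $L$ is nondecreasing on $\mathcal T_7$. Let $y\le y'$ lie in $\mathcal T_7$, and let $H$ be the set of voters of $V_v$ on which they differ. From $y$ to $y'$:

- the terms with $j\in S(H)$ fall by at most $70\sqrt{\ln n}\,\kappa(H)$ in total, by (10);
- the terms with $j\notin S(H)$ fall by at most $2\kappa(H)$ in total, by (9);
- the last term of $L$ rises by $(70\sqrt{\ln n}+2)\kappa(H)$.

This proves the claim.

Let $\bar L(y)$ be the largest value of $L$ at a point of $\mathcal T_7$ that is at most $y$, or $\min_{\mathcal T_7}L$ if there is no such point. Then $\bar L$ is nondecreasing everywhere and agrees with $L$ on $\mathcal T_7$. The score
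$$F(y)=\bar L(y)+\sum_{h\in V_v}y_h$$
is steep at every point of $\mathcal T_4$. A coordinate in $V_d$ changes $L$ by exactly 2 without leaving $\mathcal T_7$, and a coordinate in $V_v$ changes the added sum by 2.

On $\mathcal T_4$ we have $F(x)=L(x)+\sum_{h\in V_v}x_h$. Since $\eta_h=x_h$ for $h\in V_v$, fact (F2) bounds the second moment of this expression by $C\sigma(G)^2\ln n$. By Chebyshev's inequality, its absolute value is $O(\sigma(G)\sqrt{\ln n})$ with probability at least $0.95$. Both requirements thus hold with probability at least $0.9$. ∎
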